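\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\argmin}{\mathop{\rm arg\,min}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Replacement Approach to Max-Norm Constrained\\ 1-Bit Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Cai and Zhou (2013) on the max-norm constrained maximum likelihood estimate in 1-bit matrix completion under an arbitrary sampling distribution. The observations are replaced by random signs, one at a time, inside a single exponential moment. This step does the work of symmetrization, the contraction principle and concentration of measure. The signs are then removed by means of a log-determinant, so that Grothendieck's inequality is not needed either. The resulting bound has explicit constants and a smaller deviation term than the original one. A short proof of the minimax lower bound is also provided.
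\end{abstract}

\noindent{\bf Keywords:\/} 1-bit matrix completion, Hellinger distance, log-determinant, max-norm, maximum likelihood estimate, optimal rate of convergence.

\section{Introduction}

Many large data tables are both incomplete and binary. A user approves or rejects a few items in a catalogue, and a respondent answers yes or no to part of a questionnaire. In {\it 1-bit matrix completion}, introduced by Davenport, {\it et al.} (2014), such responses are modeled through an unknown matrix $M^*\in\br^{d_1\times d_2}$ and a known link function $F$: a query at position $(k,l)$ returns $+1$ with probability $F(M^*_{k,l})$, and $-1$ otherwise. The task is to estimate $M^*$, assumed to be approximately of low rank, from $n$ queries.

Davenport, {\it et al.} worked with uniformly distributed queries and a trace-norm constraint. Cai and Zhou (2013) showed that a max-norm constraint can handle every sampling distribution. According to their main theorem, if $M^*$ has max-norm at most $R$, the constrained maximum likelihood estimate has weighted squared error of order $R\sqrt{(d_1+d_2)/n}$ with high probability. Their proof rests on the risk bounds of Bartlett and Mendelson (2002) and on a complexity estimate of Srebro and Shraibman (2005). Through these it depends on the bounded differences inequality, symmetrization, the contraction principle and Grothendieck's inequality.

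In this paper we prove the theorem, under the same assumptions, without any of these tools. The main observation is that a likelihood ratio needs no centering, because it has mean one. The effect of one observation on the maximal likelihood ratio can therefore be bounded to first order, by comparison with the matrix that was optimal before the observation was added. The same first-order quantity is dominated by the effect of one random sign. Induction on $n$ then bounds an exponential moment of the error, and Markov's inequality finishes the proof. Only calculus and the inequalities of Jensen, H\"older and Markov are taken for granted.

Section \ref{notation.sec} fixes the notation. Section \ref{main.sec} describes the model, states the upper and lower bounds, and relates the argument to earlier work. A short discussion follows in Section \ref{dscs.sec}, and Section \ref{proof.sec} contains the proofs.

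\section{Notations and Preliminaries}
\label{notation.sec}

\noindent{\sc Notation.} Write $[m]=\{1,\dots,m\}$ and $d=d_1+d_2$. A position $(k,l)$ in a matrix is often denoted by one letter $x$, and the entry there by $M_x$. The Frobenius norm is $\|\cdot\|_F$, and $\|M\|_\infty=\max_x|M_x|$. For a probability distribution $\Pi$ on $[d_1]\times[d_2]$, let $\|M\|_\Pi^2=\sum_x\Pi(x)M_x^2$. The symbols $\eps,\eps_1,\eps_2,\dots$ stand for independent uniform random signs, independent of all other variables.

\subsection{Max-norm}

Let $\|U\|_{2,\infty}$ be the largest Euclidean norm of a row of $U$. The {\it max-norm} is
$$
\|M\|_{\max}=\min_{M=UV^T}\|U\|_{2,\infty}\|V\|_{2,\infty}.
$$
Denote by $\mathcal G$ the compact convex set of symmetric positive semidefinite $d\times d$ matrices with diagonal entries at most $1$. If $\|M\|_{\max}\le R$, we can write $M=R\,UV^T$ with all rows of $U$ and $V$ in the unit ball. The Gram matrix $G$ of these $d$ rows satisfies
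\begin{equation}\label{gram}
G\in\mathcal G \quad\mbox{and}\quad M_{k,l}=R\,G_{k,\,d_1+l}\quad\mbox{for all }k,l.
\end{equation}

\subsection{Discrepancy}

Let $F:\br\to[0,1]$ be differentiable, and put $p_{1}=F$ and $p_{-1}=1-F$. It is convenient to use the angle $\varphi=\arcsin\sqrt F\in[0,\pi/2]$. Since $\sqrt{p_1}=\sin\varphi$ and $\sqrt{p_{-1}}=\cos\varphi$, the squared Hellinger distance, normalized to lie in $[0,1]$, is
\begin{equation}\label{hel}
h(s,s'):=1-\sum_{y=\pm1}\sqrt{p_y(s)p_y(s')}=1-\cos\big(\varphi(s)-\varphi(s')\big).
\end{equation}
Wherever $F'\neq0$ we have $0<F<1$, as $F$ has no extremum at such a point, and
\begin{equation}\label{angle}
\varphi'=\frac{F'}{2\sqrt{F(1-F)}}.
\end{equation}

\section{Max-Norm Constrained Maximum Likelihood Estimate}
\label{main.sec}

\subsection{Observation model}

The data are $n$ independent pairs $(X_t,Y_t)$, each consisting of a position and a sign, with
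\begin{equation}\label{model}
\p(X_t=x,\ Y_t=y)=\Pi(x)\,p_y(M^*_x).
\end{equation}
The distribution $\Pi$ is arbitrary and need not be known. Given $\alpha,R>0$, the parameter space is the compact set
$$
K=\big\{M\in\br^{d_1\times d_2}:\ \|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R\big\},
$$
and the estimate is any
\begin{equation}\label{est}
\hat M_{\max}\in\argmin_{M\in K}\ \ell(M),\qquad \ell(M)=-\sum_{t=1}^n\log p_{Y_t}(M_{X_t}).
\end{equation}

\subsection{Upper bounds}

The assumptions are those of Cai and Zhou (2013). In particular, $F$ need not be log-concave or twice differentiable.

\medskip\noindent{\bf Condition U}: The matrix $M^*$ belongs to $K$, the derivative $F'$ does not vanish on $[-\alpha,\alpha]$, and
$$
L_\alpha=\sup_{|s|\le\alpha}\frac{|F'(s)|}{F(s)(1-F(s))}<\infty,\qquad
\beta_\alpha=\sup_{|s|\le\alpha}\frac{F(s)(1-F(s))}{F'(s)^2}<\infty .
$$

\begin{theorem}\label{upper}
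Under {\rm Condition U}, for every $\Pi$, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{new}
\|\hat M_{\max}-M^*\|_\Pi^2\le10\,\beta_\alpha\bigg\{23\,L_\alpha R\sqrt{\frac dn}+\min\bigg(1,\frac{\log(1/\delta)}{n}\bigg)\bigg\}.
\end{equation}
Moreover, $\e\|\hat M_{\max}-M^*\|_\Pi^2\le230\,\beta_\alpha L_\alpha R\sqrt{d/n}$.
\end{theorem}

\begin{remark}
Theorem 3.1 of \cite{CZ} asserts that for $2<n\le d_1d_2$, with probability at least $1-\delta$,
\begin{equation}\label{old}
\|\hat M_{\max}-M^*\|_\Pi^2\le C\beta_\alpha\bigg\{L_\alpha R\sqrt{\frac dn}+U_\alpha\sqrt{\frac{\log(4/\delta)}{n}}\bigg\},
\end{equation}
where $C$ is an absolute constant and $U_\alpha=\sup_{|s|\le\alpha}\log\frac1{F(s)(1-F(s))}$. Since $U_\alpha\ge\log4>1$ and $\min(1,u)\le\sqrt u$, the bound \eqref{new} implies \eqref{old} with $C=230$.
\end{remark}

\begin{remark}
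In \eqref{model}, a position that is drawn twice receives two independent responses. The notation of \cite{CZ} could also be read as attaching one permanent sign to each position, but \eqref{old} is false under that reading. Take the logistic link, $\alpha=R=1$, $M^*=0$, $d_1=d_2=m$, $n=m^2$, and let $\Pi$ be a point mass. The estimate then equals $\pm1$ at the sampled position. So the left side of \eqref{old} is $1$, while for $\delta=1/2$ the right side tends to $0$ as $m\to\infty$.
\end{remark}

\subsection{Information-theoretic lower bounds}

The angle $\varphi$ also gives a quick proof that the rate cannot be improved. Put $v=F(1-F)/(F')^2$.

\begin{theorem}\label{lower}
Suppose that on $(0,\alpha]$ the derivative $F'$ does not vanish and $v$ is nondecreasing. Let $R\ge2\alpha$ and $n\le d_1d_2$. Whether the $n$ positions are fixed in advance or drawn from $\Pi$,
\begin{equation}\label{low}
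\inf_{\hat M}\sup_{M\in K}\frac{1}{d_1d_2}\e\|\hat M-M\|_F^2\ge\frac1{192}\min\bigg\{\alpha^2,\ \frac{\sqrt{v(\alpha/2)}}{2}\,R\sqrt{\frac dn}\bigg\}.
\end{equation}
\end{theorem}

Theorem 3.2 of \cite{CZ} has the constant $1/512$, and has $\beta_{\alpha/2}$ in place of $v(\alpha/2)$. The proof there identifies $\beta_s$ with $v(s)$. This is valid for nondecreasing $v$ when $F(-s)=1-F(s)$, as in the logistic, probit and Laplace models. For asymmetric links we claim only \eqref{low}.

Suppose that $\Pi(x)\ge1/(\mu d_1d_2)$ for all $x$, and regard $F$, $\alpha$ and $\mu$ as fixed. The two theorems then show that $R\sqrt{d/n}$ is the minimax rate for $R^2d\le n\le d_1d_2$.

\subsection{Comparison to prior work}

Cai and Zhou (2013) obtain \eqref{old} from a uniform law of large numbers for the log-likelihood. With the cited results unfolded, that proof has five stages:
\begin{enumerate}
\item[(1)] concentration, by the bounded differences inequality and Hoeffding's inequality;
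\item[(2)] symmetrization with a second sample \cite{BM};
\item[(3)] removal of the loss function by the contraction principle \cite{BM,LT};
\item[(4)] passage to rank-one sign matrices by Grothendieck's inequality, followed by a maximal inequality for a finite class \cite{SS};
\item[(5)] comparison of the Kullback-Leibler divergence with the Hellinger distance, and of the latter with the squared error \cite[Lemma 2]{DP}.
\end{enumerate}
We are not aware of a simpler route in the later literature. Here, Lemma \ref{replace} takes the place of stages (1)--(3) together, and Lemma \ref{logdet} takes the place of stage (4). Of stage (5) only the second comparison remains, and it is read off from \eqref{hel}. As far as we know, the proof of Lemma \ref{replace} is new. The ideas around it have the following sources.

Applying Markov's inequality to the square root of a likelihood ratio is classical; see Wong and Shen (1995). The exponential moment in Lemma \ref{replace} is a variant of the Shtarkov integral. The closest result is due to Gr\"unwald and Mehta (2019), who bound the excess risk by the logarithm of such an integral, and bound that in turn in terms of a Rademacher complexity. Their second step uses Talagrand's concentration inequality. A Gaussian analogue of the lemma is the inequality $\log\e\exp\sup_i(\xi_i-\frac12\e\xi_i^2)\le\e\sup_i\xi_i$ of Vitale (1996) for a centered Gaussian process $(\xi_i)$. The device of carrying an arbitrary offset function through an induction is borrowed from the proof of the contraction principle by Meir and Zhang (2003).

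The statement of Lemma \ref{logdet} is, up to the constant, that of Srebro and Shraibman (2005). The idea of its proof belongs to Christiano (2014), who showed that $\log\det(I+G)$ is bounded and strongly concave with respect to single entries, and deduced regret bounds for online learning. He argues through Gaussian entropies, whereas we differentiate twice; see also Awasthi, {\it et al.} (2015) for an analysis through the Hessian. The general principle that strong convexity controls Rademacher averages appears in Kakade, Sridharan and Tewari (2008).

The lower bound in \cite{CZ} uses a packing lemma and Fano's inequality. Ours applies Assouad's method \cite{Yu} to block sign matrices of the kind used in \cite{DP,CZ}, and needs no packing.

\section{Discussion}
\label{dscs.sec}

The two lemmas behind Theorem \ref{upper} separate the model from the constraint. Lemma \ref{replace} does not involve the max-norm and holds for any compact set of matrices with entries in $[-\alpha,\alpha]$. Lemma \ref{logdet} involves neither $F$ nor $\Pi$. The only property of the estimate that is used, besides membership in $K$, is $\ell(\hat M_{\max})\le\ell(M^*)$. The bound therefore covers any feasible matrix that fits the data as well as the truth, which is relevant when \eqref{est} is not a convex program.

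\section{Proofs}
\label{proof.sec}

\subsection{Proof of Theorem \ref{upper}}

Write $L=L_\alpha$. On $[-\alpha,\alpha]$ we have $|(\log p_y)'|\le L$, and \eqref{angle} gives $1/(2\sqrt{\beta_\alpha})\le|\varphi'|\le L/4$. By \eqref{hel}, the function $h$ is then $L/4$-Lipschitz in each argument on this interval. Define
$$
H(M)=\sum_x\Pi(x)\,h(M_x,M^*_x)\in[0,1].
$$
Since $1-\cos u\ge4u^2/\pi^2\ge 2u^2/5$ for $|u|\le\pi/2$, the mean value theorem yields
\begin{equation}\label{quad}
\|M-M^*\|_\Pi^2\le10\,\beta_\alpha H(M),\qquad M\in K.
\end{equation}
So it is enough to bound $H(\hat M_{\max})$. To an observation $(X,Y)$ we attach the random function
$$
f(M)=\frac12\log\frac{p_Y(M_X)}{p_Y(M^*_X)}+H(M),\qquad M\in K,
$$
and we write $f_t$ for the function attached to $(X_t,Y_t)$. It has three properties:
\begin{gather}
\e\, e^{f(M)}=\big(1-H(M)\big)e^{H(M)}\le1, \label{mean}\\
\e\Big[\max_{M\in K}e^{f(M)}\,\Big|\,X\Big]\le e\sum_{y=\pm1}\sqrt{p_y(M^*_X)}\le e\sqrt2<4, \label{env}\\
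f(M)-f(N)\le\frac L2|M_X-N_X|+\frac L2\sum_x\Pi(x)|M_x-N_x|. \label{lip}
\end{gather}
The first follows from the definition of $h$, the second from $p_Y(M_X)\le1$ and $H\le1$, and the third from the two Lipschitz bounds above.

The first lemma replaces the observations by random signs.

\begin{lemma}\label{replace}
Let $w_t(M)=8L\,\eps_tM_{X_t}$. For every continuous function $a:K\to\br$,
$$
\log\e\exp\max_K\,(a+f_1+\dots+f_n)\le\e\max_K\,(a+w_1+\dots+w_n).
$$
\end{lemma}

\begin{proof}
Let $n=1$ and drop the subscript. Adding a constant to $a$, we may assume that $a\le0$ and that $a(N)=0$ for some $N\in K$. Put
$$
g=\max_K\,(a+f),\qquad b(x)=\max_{M\in K}\big\{a(M)+L|M_x-N_x|\big\}\ge0 .
$$
Adding $a(M)$ to both sides of \eqref{lip} shows that $g-f(N)\le\frac12b(X)+\frac12\e\, b(X)$. Hence
\begin{equation}\label{onestep}
\log\e\, e^g\le\e\, e^g-1\le\e\big[e^g-e^{f(N)}\big]\le\e\big[e^g\,(g-f(N))\big]\le4\,\e\, b(X).
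\end{equation}
Here the second inequality is \eqref{mean}, the third is the convexity of the exponential, and the fourth uses $\e[e^g\mid X]\le4$, which follows from \eqref{env} and $a\le0$. Next, since $8a\le a$,
$$
8b(x)\le\max_{M\in K}\big\{a(M)+8L|M_x-N_x|\big\}
\le\sum_{\sigma=\pm1}\max_{M\in K}\big\{a(M)+8L\sigma(M_x-N_x)\big\}.
$$
Indeed, the middle expression equals one of the two summands, and both summands are nonnegative (take $M=N$). The terms in $N_x$ cancel in the sum, so $4b(x)\le\e\max_{M\in K}\{a(M)+8L\eps M_x\}$. Together with \eqref{onestep}, this proves the case $n=1$.

For $n>1$, let $\xi=\max_K(a+f_n+w_1+\dots+w_{n-1})$. Write $\e_n$ for the expectation over $(X_n,Y_n)$, and $\e'$ for the expectation over $w_1,\dots,w_{n-1}$. Then
$$
\log\e\exp\max_K\Big(a+\sum_{t=1}^nf_t\Big)\le\log\e_n\, e^{\e'\xi}\le\e'\log\e_n\, e^{\xi}\le\e\max_K\Big(a+\sum_{t=1}^nw_t\Big).
$$
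The first step is the induction hypothesis, applied with offset $a+f_n$ conditionally on $(X_n,Y_n)$. The second is Jensen's inequality for the map $\xi\mapsto\log\e_ne^\xi$, which is convex by H\"older's inequality. The third is the case $n=1$ with offset $a+w_1+\dots+w_{n-1}$.
\end{proof}

The second lemma removes the signs, again one at a time and again by comparison with the current maximizer.

\begin{lemma}\label{logdet}
For any fixed positions $x_1,\dots,x_n$,
$$
\e\max_{M\in K}\sum_{t=1}^n\eps_tM_{x_t}\le R\sqrt{8nd}.
$$
\end{lemma}

\begin{proof}
By \eqref{gram}, it suffices to prove $\e\max_{G\in\mathcal G}\sum_t\eps_tG_{x_t}\le\sqrt{8nd}$ for $x_t\in[d]\times[d]$. On $\mathcal G$, the function $\psi(G)=\log\det(I+G)$ satisfies $0\le\psi(G)\le\operatorname{tr}G\le d$.

Let $a$ be the sum of $\psi$ and a linear function, and let $G^0$ maximize $a$ on $\mathcal G$. For $G\in\mathcal G$ and $s\in[0,1]$, put $D=G-G^0$, $A=I+G^0+sD$ and $B=A^{-1/2}DA^{-1/2}$. Then
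$$
\frac{\partial^2}{\partial s^2}\,a(G^0+sD)=-\operatorname{tr}(A^{-1}DA^{-1}D)=-\|B\|_F^2 .
$$
The $k$th column of $A^{1/2}$ has squared length $A_{k,k}\le2$. So every entry of $D=A^{1/2}BA^{1/2}$ satisfies $|D_x|\le2\|B\|_F$, and the second derivative is at most $-D_x^2/4$. The first derivative at $s=0$ is nonpositive, so Taylor's formula gives $a(G)\le a(G^0)-(G_x-G^0_x)^2/8$. Since $\e\,\eps G^0_x=0$, it follows for $\eta>0$ that
$$
\e\max_{G\in\mathcal G}\big\{a(G)+\eta\eps G_x\big\}
=\e\max_{G\in\mathcal G}\big\{a(G)+\eta\eps(G_x-G^0_x)\big\}\le\max_{\mathcal G}a+2\eta^2,
$$
where we used $\eta z-z^2/8\le2\eta^2$. Applying this to $\eps_n,\dots,\eps_1$ in turn, we obtain
$$
\eta\,\e\max_{G\in\mathcal G}\sum_{t=1}^n\eps_tG_{x_t}\le\e\max_{G\in\mathcal G}\Big\{\psi(G)+\eta\sum_{t=1}^n\eps_tG_{x_t}\Big\}\le d+2n\eta^2 .
$$
Now take $\eta=\sqrt{d/(2n)}$.
\end{proof}

To conclude, note that $\sum_tf_t(M)=\frac12\{\ell(M^*)-\ell(M)\}+nH(M)$. As $\ell(\hat M_{\max})\le\ell(M^*)$, we get $nH(\hat M_{\max})\le\max_K\sum_tf_t$. Apply Lemma \ref{replace} with $a=0$, and then Lemma \ref{logdet} conditionally on $X_1,\dots,X_n$. This gives
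$$
\log\e\, e^{nH(\hat M_{\max})}\le8LR\sqrt{8nd}\le23\,LR\sqrt{nd}.
$$
By Markov's inequality, $nH(\hat M_{\max})\le23LR\sqrt{nd}+\log(1/\delta)$ with probability at least $1-\delta$. Combined with $H\le1$ and \eqref{quad}, this is \eqref{new}. Jensen's inequality in place of Markov's gives the bound in expectation. \qed

\subsection{Proof of Theorem \ref{lower}}

We bound the average risk under a prior that does not depend on the sampled positions, so these may be treated as fixed. By transposition, assume that $d_1\ge d_2$. Let $\rho$ be the minimum in \eqref{low}, and put
$$
v_0=v(\alpha/2),\qquad \tau=\sqrt\rho/8\le\alpha/8,\qquad r=\lceil R^2/(4\tau^2)\rceil,\qquad m=\lceil d_2/r\rceil .
$$
Divide the columns into at most $r$ groups of at most $m$ columns each, and call the intersection of a row with a group a {\it block}. Let $M$ equal $3\alpha/4+\tau\sigma_J$ on each block $J$, where the $\sigma_J$ are independent uniform signs. The entries of $M$ lie in $[\alpha/2,\alpha]$. The matrix of signs factors as $UV^T$, where each row of $U$ consists of at most $r$ signs and each row of $V$ is a coordinate vector. Therefore
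$$
\|M\|_{\max}\le3\alpha/4+\tau\sqrt r\le3\alpha/4+\tau+R/2\le R,
$$
and $M\in K$.

Fix a position $x$, and let $n_J$ be the number of observations in the block $J$ that contains it. Condition on the signs of all other blocks, and let $P$ and $Q$ be the laws of the response vector when $\sigma_J=1$ and $\sigma_J=-1$. By \eqref{hel} and independence, $\sum\sqrt{PQ}=(\cos u)^{n_J}$, where the sum is over all response vectors and $u=\varphi(3\alpha/4+\tau)-\varphi(3\alpha/4-\tau)$. By \eqref{angle} and the monotonicity of $v$, we have $u^2\le\tau^2/v_0$.

For every real $z$ we have $P(z-\tau)^2+Q(z+\tau)^2\ge4\tau^2PQ/(P+Q)$. Take $z=\hat M_x-3\alpha/4$. The conditional mean of $(\hat M_x-M_x)^2$ is thus at least
$$
2\tau^2\sum\frac{PQ}{P+Q}\ge\tau^2\Big(\sum\sqrt{PQ}\Big)^2=\tau^2(1-\sin^2u)^{n_J}\ge\tau^2\Big(1-\frac{n_J\tau^2}{v_0}\Big),
$$
where the first step is the Cauchy-Schwarz inequality. Now average over $x$. Since $\sum_J|J|\,n_J\le mn$, $m\le d_2/r+1$ and $n\le d_1d_2$,
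$$
\frac1{d_1d_2}\e\|\hat M-M\|_F^2\ge\tau^2\Big(1-\frac{n\tau^2}{v_0rd_1}-\frac{\tau^2}{v_0}\Big).
$$
It remains to bound the two subtracted terms. From $\rho^2\le v_0R^2d/(4n)$ and $d\le2d_1$,
$$
\frac{n\tau^2}{v_0rd_1}\le\frac{4n\tau^4}{v_0R^2d_1}\le\frac1{2048}.
$$
On $(0,\alpha/2)$ we have $|\varphi'|\ge1/(2\sqrt{v_0})$, while $\varphi$ takes values in $[0,\pi/2]$. Hence $\alpha/(4\sqrt{v_0})\le\pi/2$, and so $\tau^2/v_0\le\pi^2/16<5/8$. The average risk is therefore at least $\tau^2/3=\rho/192$. \qed

\begin{thebibliography}{99}

\bibitem{ACLR} Awasthi, P., Charikar, M., Lai, K. A. and Risteski, A. (2015). Label optimal regret bounds for online local learning. {\it Conference on Learning Theory}.

\bibitem{BM} Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. {\it J. Mach. Learn. Res.} {\bf 3}, 463--482.

\bibitem{CZ} Cai, T. T. and Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. {\it J. Mach. Learn. Res.} {\bf 14}, 3619--3647. Theorem numbers refer to arXiv:1309.6013.

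\bibitem{Chr} Christiano, P. (2014). Online local learning via semidefinite programming. {\it ACM Symposium on Theory of Computing}. arXiv:1403.5287.

\bibitem{DP} Davenport, M. A., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. {\it Inf. Inference} {\bf 3}, 189--223. arXiv:1209.3672.

\bibitem{GM} Gr\"unwald, P. D. and Mehta, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. {\it Algorithmic Learning Theory}. arXiv:1710.07732.

\bibitem{KST} Kakade, S. M., Sridharan, K. and Tewari, A. (2008). On the complexity of linear prediction: risk bounds, margin bounds, and regularization. {\it Advances in Neural Information Processing Systems} {\bf 21}.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer, Berlin.

\bibitem{MZ} Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. {\it J. Mach. Learn. Res.} {\bf 4}, 839--860.

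\bibitem{SS} Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. {\it Conference on Learning Theory}, 545--560.

\bibitem{Vit} Vitale, R. A. (1996). The Wills functional and Gaussian processes. {\it Ann. Probab.} {\bf 24}, 2172--2178.

\bibitem{WS} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\it Ann. Statist.} {\bf 23}, 339--362.

\bibitem{Yu} Yu, B. (1997). Assouad, Fano, and Le Cam. In {\it Festschrift for Lucien Le Cam}, 423--435. Springer, New York.

\end{thebibliography}

\end{document}
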